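\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bfc}{{\bm c}}
\newcommand{\bfy}{{\bm y}}
\newcommand{\bfx}{{\bm x}}
\newcommand{\bfb}{{\bm b}}
\newcommand{\balpha}{{\bm\alpha}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ded}{d_{\mathrm{ed}}}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{List Decoding Naturally Ordered Prime-Field Reed--Solomon Codes from Insertions/Deletions up to Capacity in Quasi-Polynomial Time}
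\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study list decoding from insertions and deletions (insdels). Banerjee, Con, Wachter-Zeh, and Yaakobi reduced the decoding of $t$ insdels to list recovery with input lists of size $2t+1$. For an $[n,k]$ Reed--Solomon (RS) code, their decoder requires $tk=O(n)$.

We show that the RS code with evaluation points $1,2,\dots,n$, in this order, over a prime field of size $q\ge n$, achieves list-decoding capacity for insdels. For fixed $\eps,\gamma>0$ and rate $1-\delta-\eps$, it can be list decoded from $\delta n$ deletions and $\gamma n$ insertions, with running time and list size $q^{O(\log^2 n)}$. This is quasi-polynomial for $q=\poly(n)$. The same decoder attains the optimal rate for list decoding on the Davey--MacKay channel without substitutions.

We also extend the general reduction to all input list sizes: any $(\rho+\eps,\ell,L)$-list-recoverable code is list decodable from $\rho n$ insdels with list size $2^{O_\eps(\rho n/\ell)}L$. For fixed $\rho$ and $\eps$, this is optimal up to the constant in the exponent and a polynomial factor.
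\end{abstract}

\section{Introduction}
A decoder that faces substitutions or erasures knows which coordinate each received symbol belongs to. Insertions and deletions (insdels), which arise for example in DNA-based storage, destroy this information. Algebraic decoders depend on it, since they interpolate through pairs consisting of a position and a value.

One remedy is to change the code. Haeupler, Shahrasbi, and Sudan~\cite{HSS} attached a synchronization string to a list-recoverable code. They obtained codes of rate $1-\delta-\eps$ that are list decodable in polynomial time from $\delta n$ deletions and $\gamma n$ insertions, for any constant $\gamma$. The rate $1-\delta$ is the \emph{capacity} over large alphabets, because at any higher rate, deleting the last $\delta n$ symbols leaves exponentially many candidates.

Less is known for Reed--Solomon (RS) codes themselves. Suitable $[n,k]$ RS codes correct $n-2k+1$ insdels~\cite{CST}, and random ones come close to this over fields of linear size~\cite{CGLZ}. These results do not supply efficient decoders. There are decoders for $k=2$~\cite{Singhvi} and, in time $O(n^{k+3})$, for fixed $k$~\cite{FKZ}. Bounds on the list size are known for certain RS codes when more than $2k$ symbols survive~\cite{LTX}, and for fixed $k$ when $k+1$ symbols survive~\cite{Li}.

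The work closest to ours is by Banerjee, Con, Wachter-Zeh, and Yaakobi~\cite{BCWY}. Their main theorem states that every $(\rho,2\rho n+1,L)$-list-recoverable code is list decodable from $\rho n$ insdels with list size $L$. This gives a polynomial-time RS decoder for $t$ insdels when $tk=O(n)$, so at constant rate $t$ is a constant. Since then, Brakensiek, Chen, Putterman, Zhang, and Zheng~\cite{BCPZZ} have list decoded RS codes of large characteristic up to capacity in the Hamming metric; see also~\cite{Jer,HKS}. The resulting list-recovery algorithm~\cite{Jer} runs in polynomial time for input lists of constant size. Combined with~\cite{BCWY}, it still gives only a constant $t$ at constant rate.

In this paper, we first determine how far a reduction to ordinary list recovery can go. We then pass this limit by using lists of short \emph{windows} in place of lists of symbols, and reach capacity for RS codes in their natural order.

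\subsection{Preliminaries}
We write $[n]=\{1,\dots,n\}$. An \emph{alignment} of two words $\bfc,\bfy$ is a sequence of pairs $(i_1,j_1),\dots,(i_A,j_A)$, strictly increasing in both coordinates, with $c_{i_l}=y_{j_l}$. We call $i_l$ and $j_l$ \emph{aligned}, and $j_l$ the \emph{partner} of $i_l$. The largest possible $A$ is $\LCS(\bfc,\bfy)$. The \emph{edit distance} is
\[
\ded(\bfc,\bfy)=|\bfc|+|\bfy|-2\,\LCS(\bfc,\bfy).
\]
If $\bfy$ arises from $\bfc\in\Fq^n$ by at most $\delta n$ deletions and $\gamma n$ insertions, then $\LCS(\bfc,\bfy)\ge(1-\delta)n$ and $|\bfy|\le(1+\gamma)n$.

\begin{defi}
A code $\cC\subseteq\Fq^n$ is \emph{$(\rho,\ell,L)$-list-recoverable} if, for all sets $S_1,\dots,S_n$ of size at most $\ell$, at most $L$ codewords have $c_i\in S_i$ for at least $(1-\rho)n$ indices $i$. It is a \emph{$(\rho,L)$-list-decodable insdel code} if every word is within edit distance $\rho n$ of at most $L$ codewords.
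\end{defi}

\begin{defi}
For $\balpha\in\Fq^n$ with distinct entries and $1\le k\le n$, the code $\RS_{n,k}(\balpha)$ consists of the words $(f(\alpha_1),\dots,f(\alpha_n))$ with $f\in\Fq[X]$ and $\deg f<k$. It is \emph{naturally ordered} if $\Fq$ has characteristic at least $n$ and $\balpha=(1,2,\dots,n)$.
\end{defi}

The Hasse derivatives of $f$ are defined by $f(X+T)=\sum_j f^{(j)}(X)T^j$. All our decoders are deterministic. We use two known results about RS codes.

\begin{thm}[\cite{GS}]\label{thm:gs}
Given sets $S_i\subseteq\Fq$ of size at most $\ell$, all $\bfc\in\RS_{n,k}(\balpha)$ with $c_i\in S_i$ for more than $\sqrt{\ell kn}$ indices can be found in time $\poly(q)$.
\end{thm}

\begin{thm}[\cite{CGLZ}]\label{thm:cglz}
For every $\eps>0$ there is a constant $C$ such that, for all large $n$, all $k\le n$, and all prime powers $q\ge Cn$, some $[n,k]$ RS code over $\Fq$ has $\LCS(\bfc,\bfc')\le 2k+\eps n$ for all distinct codewords $\bfc,\bfc'$.
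\end{thm}

\subsection{Our Results}
We prove the following, where $\eps>0$ is any constant.
\begin{itemize}
\item Our main result is that naturally ordered RS codes of rate $1-\delta-\eps$ are list decodable from $\delta n$ deletions and $O(n)$ insertions in time $q^{O(\log^2n)}$ (Theorem~\ref{thm:main}). Thus $tk$ can be of order $n^2$, over a field of size $O(n)$.
\item If $2t+3k\le(1-\eps)n$ and $n$ is large, then some $[n,k]$ RS code over a prime field of size $O(n)$ is \emph{uniquely} decodable from $t$ insdels in time $n^{O(\log^2 n)}$ (Corollary~\ref{cor:unique}).
\item For every $\ell$, any $(\rho+\eps,\ell,L)$-list-recoverable code is a $(\rho,(14/\eps)^{2\rho n/\ell}L)$-list-decodable insdel code. This follows from Theorem~\ref{thm:red}, which contains the main theorem of~\cite{BCWY} as a special case. The exponential factor is necessary (Proposition~\ref{prop:tight}).
\item RS codes with arbitrary evaluation points over prime fields of polynomial size reach capacity in time $2^{n^{1-\Omega(1)}}$ (Theorem~\ref{thm:any}). In any characteristic, successive powers of a primitive element give time $q^{O(\log n)}$ at a small constant rate (Theorem~\ref{thm:cyclic}).
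\item On the Davey--MacKay channel without substitutions, naturally ordered RS codes are list decodable up to the optimal rate in time $q^{O(\log^2n)}$ (Theorem~\ref{thm:dm}). The RS decoder of~\cite{BCWY} for this channel needs $k=O(n^{0.499})$.
\end{itemize}
The running time and list size in the main result are quasi-polynomial, and we do not know whether they can be made polynomial. The constant in the exponent is $2^{\poly(1/\eps)}$, so the result is only of asymptotic interest.

\section{Decoding Adversarial Insdels with Short Lists}
The decoder of~\cite{BCWY} puts into the $i$th list every received symbol within distance $t$ of position $i$. Algorithm~\ref{alg:red} shortens the lists by guessing rounded counts of the deletions and insertions, once every $w$ positions.

\begin{algorithm}[htb]
\caption{$\mathtt{Guess}$-$\mathtt{Decode}$}\label{alg:red}
\DontPrintSemicolon
\KwIn{a word $\bfy$, integers $t\ge0$ and $\ell,w\ge1$}
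$u\gets\lceil\ell/2\rceil$, $\tau\gets\lfloor t/u\rfloor$, $B\gets\lceil n/w\rceil$\;
\For{all integers $0\le a_1\le\dots\le a_B$ and $0\le b_1\le\dots\le b_B$ with $a_B+b_B\le\tau$}{
 \For{$i\in[n]$, with $h=\lceil i/w\rceil$}{$S_i\gets\{y_j: |j-i-u(b_h-a_h)|\le u-1\}$}
 Run list recovery on $S_1,\dots,S_n$.}
\Return all codewords found that have $\ded(\bfc,\bfy)\le t$
\end{algorithm}

\begin{thm}\label{thm:red}
Let $\cC$ be $(\rho,\ell,L)$-list-recoverable, and let $\tau=\lfloor t/\lceil\ell/2\rceil\rfloor$. Algorithm~\ref{alg:red} makes
\[
M=\binom{2\lceil n/w\rceil+\tau}{\tau}
\]
calls to list recovery and returns at most $ML$ codewords. These include every $\bfc\in\cC$ with $\ded(\bfc,\bfy)\le t$ and
\[
\LCS(\bfc,\bfy)\ge(1-\rho)n+(w-1)\tau .
\]
Moreover, for every $\eps\in(0,1]$, one can choose $w$ so that $(w-1)\tau\le\eps n$ and $M\le(14/\eps)^{2t/\ell}$.
\end{thm}
\begin{IEEEproof}
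A guess is determined by $2B$ nonnegative increments with sum at most $\tau$, so there are $M$ guesses. Each list has size at most $2u-1\le\ell$.

Fix $\bfc$ as in the statement and a longest alignment. Let $a(i)$ count the unaligned positions of $\bfc$ before $i$. Let $b(i)$ count the unaligned positions of $\bfy$ before the partner of the last aligned position in $[i]$, with $b(i)=0$ if there is none. Both functions are nondecreasing, and $a(n)+b(n)\le t$. If $i$ has partner $j$, then $j-i=b(i)-a(i)$.

The pair $(\lfloor a(i)/u\rfloor,\lfloor b(i)/u\rfloor)$ changes at most $\tau$ times. Consider the guess in which $(a_h,b_h)$ is its value at the first position of the $h$th block of length $w$. This guess is wrong at no more than $(w-1)\tau$ positions. At every other aligned position, $j-i-u(b_h-a_h)$ is a difference of two numbers in $[0,u-1]$, so $c_i\in S_i$. There are at least $(1-\rho)n$ such positions, and hence $\bfc$ is found.

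If $\tau=0$, then $M=1$. Otherwise take $w=\lceil\eps n/\tau\rceil$. Then $B\le\tau/\eps+1$, and $M\le(\mathrm{e}(2/\eps+3))^\tau\le(14/\eps)^{2t/\ell}$.
\end{IEEEproof}

\begin{remark}
Recall that $\ded(\bfc,\bfy)\le t$ implies $\LCS(\bfc,\bfy)\ge n-t$. Taking $t=\rho n$ and $\ell=2t+1$ gives $\tau=0$, which is \cite[Thm.~II.1]{BCWY}. With slack $\eps$ in the radius, $\ell=\lceil t/\log n\rceil$ still gives polynomially many calls.
\end{remark}

\begin{cor}\label{cor:gs}
Let $\eps\in(0,1]$. For any $[n,k]$ RS code over $\Fq$, all codewords with $\ded(\bfc,\bfy)\le t$ and $\LCS(\bfc,\bfy)\ge\sqrt{kn}+\eps n$ can be found in time $2^{O_\eps(tk/n)}\poly(q,|\bfy|)$. The first factor is polynomial when $tk=O(n\log n)$.
\end{cor}
\begin{IEEEproof}
Let $\ell=2\lceil\eps^2n/(18k)\rceil-1$. Then $\sqrt{\ell kn}\le\sqrt{kn}+\eps n/3$. Combine Theorems~\ref{thm:gs} and~\ref{thm:red}, with slack $\eps/3$.
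\end{IEEEproof}

We next show that there is little room to improve these statements. Both lower bounds use the following words. Let $p$ be a prime, and split $[n]$ into $B$ intervals. For $\bfx\in\mathbb{F}_p^B$, define $\bfc^{\bfx}$ by $c^{\bfx}_i=i+x_h \bmod p$ for $i$ in the $h$th interval. View $x_h$ as an integer in $[0,p-1]$. In each interval, prepending $x_h$ symbols and then deleting the last $x_h$ turns $\bfc^{\bfx}$ into $\bfc^{\bm0}$. Hence
\begin{equation}\label{eq:stair}
\ded(\bfc^{\bfx},\bfc^{\bm0})\le 2pB .
\end{equation}

\begin{prop}\label{prop:tight}
For every $\rho\in(0,1)$ there is a constant $C$ with the following property. Whenever $C\ell\le t\le n$, some $(\rho,\ell,Cn^2)$-list-recoverable code of length $n$ has at least $2^{t/(C\ell)}$ codewords within edit distance $t$ of one word.
\end{prop}
\begin{IEEEproof}
Let $\zeta=1-\rho$, and pick a prime $p\in[2\ell/\zeta,4\ell/\zeta]$. Use $B=\lfloor t/(2p)\rfloor$ nonempty intervals, each of length at most $2n/B$. Sample $N=\lfloor\exp(\zeta^2B/16)\rfloor$ words $\bfc^{\bfx}$ independently and uniformly. Two of them coincide with probability at most $N^2p^{-B}/2<1/2$.

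Fix lists $S_i$ of size at most $\ell$. The number of indices with $c^{\bfx}_i\in S_i$ is a sum of $B$ independent variables in $[0,2n/B]$, and its mean is at most $\zeta n/2$. By Hoeffding's inequality, it reaches $\zeta n$ with probability at most $\exp(-\zeta^2B/8)$.

Let $L=\lceil16pn/\zeta^2\rceil=O_\rho(n^2)$. There are at most $2^{pn}$ choices of lists. The probability that, for some choice, $L$ samples reach $\zeta n$ is at most
\[
2^{pn}N^L\exp(-\zeta^2BL/8)\le(2/\mathrm{e})^{pn}<1/2 .
\]
So some outcome is a $(\rho,\ell,L)$-list-recoverable code of size $N$. The claim follows from~\eqref{eq:stair} for large $C$.
\end{IEEEproof}

The second bound uses polynomials with values in a subfield, as do the Hamming-metric lower bounds of~\cite{GRlim}.

\begin{prop}\label{prop:rslower}
For all $R,\eps\in(0,1)$, there is an infinite family of RS codes of dimension $\lceil Rn\rceil$, over extension fields, with $n^{\omega(1)}$ codewords within edit distance $2(\log_2n)^{1+\eps}$ of one word.
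\end{prop}
\begin{IEEEproof}
Fix an integer $d\ge1+2/\eps$. Let $p$ be a large prime, $\nu=p^{d-1}$, and $n=q=p^\nu$. Choose linearly independent $\mathbb{F}_p$-linear maps $\psi_0,\dots,\psi_d:\Fq\to\mathbb{F}_p$. Each is a trace polynomial of degree $q/p$.

Order $\Fq$ so that the $p^d$ fibers of $(\psi_1,\dots,\psi_d)$ are intervals and $\psi_0(\alpha_i)=i \bmod p$. This is possible because $\psi_0$ is equidistributed on each fiber.

Let $F$ be a $d$-variate polynomial over $\mathbb{F}_p$ with individual degrees below $\lfloor Rp/d\rfloor$. Then $\psi_0+F(\psi_1,\dots,\psi_d)$ has degree less than $Rn$, and its codeword has the form $\bfc^{\bfx}$. Different $F$ give different codewords, so there are $p^{\lfloor Rp/d\rfloor^d}=n^{\Omega(p)}$ of them. By~\eqref{eq:stair}, all lie within distance $2p^{d+1}\le2\nu^{1+\eps}\le2(\log_2n)^{1+\eps}$ of $\bfc^{\bm0}$.
\end{IEEEproof}

\section{Decoding Reed--Solomon Codes up to Capacity}
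By Proposition~\ref{prop:rslower}, a large improvement of Corollary~\ref{cor:gs} at constant rate must use the field or the order of the evaluation points. Our main theorem uses both.

\begin{thm}\label{thm:main}
Let $\eps\in(0,1)$, and let $\cC$ be a naturally ordered $[n,k]$ RS code over $\Fq$, with $n\ge2$. Given a word $\bfy$ with $|\bfy|\le n/\eps$, one can find all $\bfc\in\cC$ with
\[
\LCS(\bfc,\bfy)\ge k+\eps n
\]
in time $q^{O_\eps(\log^2n)}$. The same bound holds for their number.
\end{thm}

A single codeword symbol has about $n$ possible partners in $\bfy$. A typical window of $s$ consecutive symbols has only $n2^{O(s)}$ possible alignments. For $s=\Theta(\log n)$, this is a constant number of possibilities per symbol. We interpolate $f(X),\dots,f(X+s-1)$ jointly, in such a way that the cost of a candidate window decreases exponentially with its number of known symbols. The result is an equation in shifts and derivatives of $f$, which we then solve.

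Scanning windows of the received word is standard for concatenated insdel codes~\cite{GL,HY}. Joint interpolation of correlated polynomials is due to Parvaresh and Vardy~\cite{PV}, and its use for shifts of one polynomial to Guruswami and Rudra~\cite{GR}. Giving different candidates different multiplicities follows Koetter and Vardy~\cite{KV}.

\subsection{From the Received Word to Patterns}
\begin{defi}
Fix $s\ge1$. A \emph{pattern} at position $i\in[n]$ is a triple $\pi=(i,J,\bm z)$ with $J\subseteq\{0,\dots,s-1\}$ and $\bm z\in\Fq^J$. Its size is $|\pi|=|J|$. A word $\bfc\in\Fq^n$ \emph{matches} $\pi$ if $i+a\le n$ and $c_{i+a}=z_a$ for all $a\in J$. A tuple of polynomials $(f_0,\dots,f_{s-1})$ matches $\pi$ if $f_a(\alpha_i)=z_a$ for all $a\in J$.

Given a set $\cP$ of patterns, the \emph{score} of a word or tuple is the sum, over $i\in[n]$, of the largest size of a pattern in $\cP$ at position $i$ that it matches (zero if there is none).
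\end{defi}

\begin{lem}\label{lem:win}
Let $\theta\in(0,1)$, and let $K,s$ be positive integers with $s\le\theta n$ and $|\bfy|\le\theta Kn$. In time $\poly(n,|\bfy|,2^{Ks})$, one can list a set $\cP$ of at most $n|\bfy|2^{(K+1)s}$ patterns, each of size at least $\theta s$, such that every $\bfc\in\Fq^n$ has score at least $s(\LCS(\bfc,\bfy)-3\theta n)$.
\end{lem}
\begin{IEEEproof}
Take any $i\in[n]$, $j\in[|\bfy|]$, $J\subseteq\{0,\dots,s-1\}$, and $J'\subseteq\{0,\dots,Ks-1\}$ such that $|J|=|J'|\ge\theta s$ and $j+\max J'\le|\bfy|$. Put into $\cP$ the pattern $(i,J,\bm z)$ whose values are $(y_{j+a})_{a\in J'}$, in order.

Fix an alignment of $\bfc$ and $\bfy$ of length $A=\LCS(\bfc,\bfy)$. For $i\in[n]$, let $J_i$ be the set of $a\in\{0,\dots,s-1\}$ such that position $i+a$ of $\bfc$ is aligned. Every aligned position that is at least $s$ is counted in $s$ windows. Hence $\sum_i|J_i|\ge s(A-\theta n)$.

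Define the \emph{spread} of window $i$ as the difference between the partners of its last and first aligned positions, or zero if $J_i$ is empty. Each gap $j_{l+1}-j_l$ contributes to at most $s$ spreads, so the spreads sum to at most $s|\bfy|$. Thus at most $|\bfy|/K\le\theta n$ windows have spread $Ks$ or more.

These windows contribute at most $\theta sn$ to $\sum_i|J_i|$. So do the windows with $|J_i|<\theta s$. For every other $i$, the word $\bfc$ matches a pattern in $\cP$ at position $i$ of size $|J_i|$.
\end{IEEEproof}

\subsection{Interpolation}
Fix $m\ge1$. Call a polynomial $g(T,Y_0,\dots,Y_{m-1})$ \emph{flat} if
\[
g\big(T,f(T),f^{(1)}(T),\dots,f^{(m-1)}(T)\big)\equiv0\pmod{T^m}
\]
for every $f\in\Fq[T]$ with $f(0)=0$.

\begin{defi}
An \emph{$(m,D,\eta)$-space} is a nonzero linear space $V\subseteq\Fq[Y_0,\dots,Y_{m-1}]$, together with a basis of the free $\Fq[T]$-module $V[T]$, such that:
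\begin{itemize}
\item every element of $V$ has total degree at most $D$;
\item $V$ is invariant under $Y_0\mapsto Y_0+z$ for all $z\in\Fq$;
\item at most an $\eta$ fraction of the basis elements are not flat.
\end{itemize}
\end{defi}

The next lemma is the hidden-derivative method of~\cite{BCPZZ}; see also the exposition~\cite{HKS}. The Taylor substitution and the weighted set of monomials come from that work. We need the conclusion in terms of a module basis, so that we can take tensor powers, and we prove it in this form.

\begin{lem}\label{lem:hd}
Let $0<\theta\le1/5$, $0<\eta<1$, and $m=\lceil(2/(\theta^2\eta))^{1/\theta}\rceil$. There is an $(m,(1+5\theta)m,\eta)$-space of dimension at most $8^m$. It can be computed with $2^{O(m\log m)}$ field operations.
\end{lem}
\begin{IEEEproof}
For $\bfb=(b_1,\dots,b_{m-1})\in\mathbb{Z}_{\ge0}^{m-1}$, write $|\bfb|=\sum_jb_j$, $\wt(\bfb)=\sum_jjb_j$, and $Y^{\bfb}=\prod_{j\ge1}Y_j^{b_j}$. For an integer $W\ge0$, let
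\begin{align*}
N_0(W)&=\#\{\bfb:\wt(\bfb)\le W,\ |\bfb|\le(1+4\theta)m\},\\
N_1(W)&=\#\{\bfb:\wt(\bfb)\le W+m\}.
\end{align*}
We first show that some $W$ satisfies
\begin{equation}\label{eq:W}
N_1(W)\le(2/\theta)\,m^{1-\theta}N_0(W).
\end{equation}
Put $\lambda=(1-\theta)(\ln m)/m$, $x=\exp(-\lambda)$, and $\Sigma=\sum_{\bfb}x^{\wt(\bfb)}$. Draw $\bfb$ with probability $x^{\wt(\bfb)}/\Sigma$. Then $b_j$ is geometric with mean $1/(\exp(\lambda j)-1)\le1/(\lambda j)$. Since $\ln m\ge1/\theta$ and $\theta\le1/5$,
\[
\mathbb{E}|\bfb|\le\frac{1+\ln m}{\lambda}\le\frac{1+\theta}{1-\theta}\,m\le\frac{1+4\theta}{1+\theta}\,m .
\]
By Markov's inequality, $|\bfb|\le(1+4\theta)m$ with probability at least $\theta/2$. Summing geometric series gives
\[
\sum_{W\ge0}x^WN_0(W)\ge\frac{\theta\Sigma/2}{1-x},\quad
\sum_{W\ge0}x^WN_1(W)\le\frac{x^{-m}\Sigma}{1-x}.
\]
As $x^{-m}=m^{1-\theta}$, some $W$ satisfies~\eqref{eq:W}. We may take $W\le2m^2$, because from that point on $N_0$ is constant and $N_1$ increases.

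Let $V$ be spanned by the monomials $Y_0^{b_0}Y^{\bfb}$, where $0\le b_0\le\theta m$ and $\bfb$ is counted by $N_0(W)$. This space is invariant under translation of $Y_0$. Its degree is at most $(1+5\theta)m\le2m$, and $\theta mN_0(W)\le\dim V\le8^m$.

In each of these monomials, substitute
\[
Y_0\mapsto\sum_{j=1}^{m-1}(-1)^{j+1}T^jY_j
\]
and discard the terms divisible by $T^m$. Extend this $\Fq[T]$-linearly to a map $\phi$ on $V[T]$. Every remaining term has the form $T^iY^{\bfb'}$ with $i<m$ and $\wt(\bfb')=\wt(\bfb)+i$. So $\phi$ maps into a free module of rank $N_1(W)$.

If $f(0)=0$, then $0=f(T-T)=\sum_j(-T)^jf^{(j)}(T)$. The substitution is therefore an identity modulo $T^m$ when $Y_j=f^{(j)}(T)$. Hence every element of $\ker\phi$ is flat.

Since $\Fq[T]$ is a principal ideal domain, the kernel and image of $\phi$ are free, and a basis of the kernel extends to a basis of $V[T]$ by at most $N_1(W)$ elements. By~\eqref{eq:W},
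\[
N_1(W)/\dim V\le2\theta^{-2}m^{-\theta}\le\eta .
\]
Such a basis is obtained by computing the Hermite normal form of the matrix of $\phi$, which has size $2^{O(m\log m)}$.
\end{IEEEproof}

We now use $s$ copies of $V$, the $a$th in the variables $Y_{a,0},\dots,Y_{a,m-1}$, for $0\le a<s$. Let $V^{\otimes s}$ be the span of the products with one factor from each copy.

\begin{prop}\label{prop:int}
Let $V$ be an $(m,D,\eta)$-space, $\theta\in(0,1)$, and $\Delta$ a positive integer. Let $\balpha$ be any evaluation vector, and let $\cP$ be a set of patterns with
\begin{equation}\label{eq:kraft}
ms\sum_{\pi\in\cP}(2\eta^\theta)^{|\pi|}<\Delta .
\end{equation}
Then there is a nonzero $Q\in V^{\otimes s}[X]$ with $\deg_XQ<\Delta$ such that $Q(X,(f_a^{(j)}(X))_{a,j})=0$ for every tuple of polynomials of degree less than $k$ whose score $\sigma$ satisfies
\begin{equation}\label{eq:score}
(1-\theta)m\sigma\ge\Delta+sDk .
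\end{equation}
It is found by solving a linear system with $\Delta(\dim V)^s$ unknowns and fewer equations.
\end{prop}
\begin{IEEEproof}
Let $g_1,\dots,g_N$ be the given basis of $V[T]$. Fix $\pi=(i,J,\bm z)\in\cP$, and set $z_a=0$ for $a\notin J$. By translation invariance, the $N^s$ products
\[
\prod_{a=0}^{s-1}g_{l_a}(X-\alpha_i,\,Y_{a,0}-z_a,\,Y_{a,1},\dots,Y_{a,m-1})
\]
form a basis of $V^{\otimes s}[X]$ over $\Fq[X]$. Call a product \emph{bad} if $g_{l_a}$ is not flat for more than $\theta|J|$ indices $a\in J$. By a union bound over the subsets of $J$, the fraction of bad products is at most $2^{|J|}\eta^{\theta|J|}$.

Expand $Q$ in this basis, and require the coefficient of each bad product to be divisible by $(X-\alpha_i)^{ms}$. This imposes at most $ms(2\eta^\theta)^{|\pi|}N^s$ homogeneous linear conditions over $\Fq$. By~\eqref{eq:kraft}, all patterns together impose fewer than $\Delta N^s$ conditions. So a nonzero $Q$ satisfies them all.

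Suppose that $(f_0,\dots,f_{s-1})$ matches $\pi$, and substitute $Y_{a,j}=f_a^{(j)}(X)$. For $a\in J$, the polynomial $f_a(\alpha_i+T)-z_a$ vanishes at $T=0$. Thus every flat factor with $a\in J$ becomes divisible by $(X-\alpha_i)^m$. A product that is not bad has at least $(1-\theta)|\pi|$ such factors, and the coefficient of a bad product vanishes to order $ms$. Hence $Q(X,(f_a^{(j)})_{a,j})$ vanishes at $\alpha_i$ to order at least $(1-\theta)m|\pi|$.

Summing over the positions gives at least $(1-\theta)m\sigma$ zeros, counted with multiplicity. The degree is less than $\Delta+sDk$, so~\eqref{eq:score} forces the polynomial to be zero.
\end{IEEEproof}

\subsection{Solving the Equation}
The solver of Kopparty~\cite{Kop} handles derivatives of $f$, and that of~\cite{GR} handles shifts. Our equation contains both. We determine one coefficient of $f$ at a time, as in the Roth--Ruckenstein algorithm~\cite{RR} and the Newton polygon method for differential equations~\cite{Fine}. The main task is to bound the size of the search tree.

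\begin{prop}\label{prop:solve}
Let $r=sm$, and let $\Fq$ have characteristic $p\ge\max\{k,r\}$. Let $Q$ be a nonzero polynomial in $X$ and the $Y_{a,j}$, of total degree at most $H\ge1$ in the $Y_{a,j}$. All $f\in\Fq[X]$ with $\deg f<k$ and
\begin{equation}\label{eq:dd}
Q\big(X,(f^{(j)}(X+a))_{0\le a<s,\,0\le j<m}\big)=0
\end{equation}
can be found in time $q^{O(rH)}\poly(1+\deg_XQ)$.
\end{prop}
\begin{IEEEproof}
\emph{Step 1: A change of variables.} By Taylor expansion,
\[
f^{(j)}(X+a)=\sum_{i\ge j}\binom ij a^{i-j}f^{(i)}(X).
\]
Consider the $r\times r$ matrix of these coefficients, with rows $(a,j)$ and columns $0\le i<r$. It maps a polynomial of degree less than $r$ to its Hasse derivatives of orders below $m$ at the distinct points $0,\dots,s-1$. It is therefore invertible.

Apply its inverse to the vector $(f^{(j)}(X+a))_{a,j}$. The $i$th entry of the result is $f^{(i)}$ plus a fixed $\Fq$-linear combination of derivatives of order at least $r$. Multiply this entry by $X^i$, and call the resulting vector $\Theta f$. The map $\Theta$ is $\Fq$-linear, and
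\begin{equation}\label{eq:theta}
\Theta(X^e)=X^e(v_e+X^{-1}u_e),
\end{equation}
where $v_e=\big(\binom ei\big)_{0\le i<r}\in\Fq^r$ and $u_e\in\Fq[X^{-1}]^r$. Equation~\eqref{eq:dd} becomes $\widetilde Q(\Theta f)=0$. Here $\widetilde Q$ is a nonzero polynomial over $\Fq[X,X^{-1}]$, of degree at most $H$ in $Z=(Z_0,\dots,Z_{r-1})$.

For $i<r\le p$, the polynomial $\binom xi$ has degree exactly $i$ over $\Fq$. Also, $0,\dots,k-1$ are distinct in $\Fq$. Consequently:
\begin{itemize}
\item[$(*)$] A proper subspace of $\Fq^r$ contains $v_e$ for at most $r-1$ values $e\in\{0,\dots,k-1\}$.
\end{itemize}

\emph{Step 2: The tree.} A node at level $e\in\{-1,\dots,k-1\}$ is a pair $(g,e)$, where $g$ is a combination of $X^{e+1},\dots,X^{k-1}$. The root is $(0,k-1)$. At a node, factor out the highest power of $X$ and write
\[
\widetilde Q(\Theta g+X^eZ)=X^dP(Z).
\]
Here $P$ has coefficients in $\Fq[X^{-1}]$, and its reduction $G\in\Fq[Z]$ modulo $X^{-1}$ is nonzero. The \emph{degree} of the node is $\deg G\le H$. For $e\ge0$, its children are the pairs $(g+zX^e,e-1)$ with $z\in\Fq$ and $G(zv_e)=0$. A node of degree zero has no children.

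Let $f=g+zX^e+(\text{lower terms})$ be a solution. By~\eqref{eq:theta}, $X^{-e}(\Theta f-\Theta g)$ lies in $\Fq[X^{-1}]^r$ and reduces to $zv_e$. It is a zero of $P$, so $G(zv_e)=0$. By induction, every solution appears at level $-1$. The algorithm builds the tree and tests the nodes at that level.

\emph{Step 3: Degrees do not increase.} Consider a node of degree $h$ and its child given by $z$. Let $G'$ be the child's reduced polynomial. Decompose
\[
P(zv_e+X^{-1}zu_e+Z)=\sum_iP_i(Z),
\]
where $P_i$ is homogeneous of degree $i$ in $Z$, with coefficients in $\Fq[X^{-1}]$. The reductions of the $P_i$ are the homogeneous parts of $G(zv_e+Z)$. Let $\mu\le h$ be the smallest degree of a nonzero such part.

By~\eqref{eq:theta}, $G'$ is the coefficient of the highest power of $X$ in $\sum_iX^{-i}P_i(Z)$. Different summands cannot cancel, since their degrees in $Z$ differ. The highest power in the summand $i=\mu$ is $X^{-\mu}$, and the summands with $i>\mu$ contain only lower powers. Thus $\deg G'\le\mu\le h$.

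Call the child \emph{steady} if $\deg G'=h$. In that case $\mu=h$, so $G(zv_e+Z)$ is homogeneous of degree $h$. Writing $G^{\mathrm{top}}$ for the homogeneous part of highest degree, we obtain
\begin{equation}\label{eq:top}
(G')^{\mathrm{top}}(Z)=G(zv_e+Z)=G^{\mathrm{top}}(Z).
\end{equation}

\emph{Step 4: Counting the nodes.} Fix a node of degree $h\ge1$, and let $F=G^{\mathrm{top}}$. Let $\mathcal S$ consist of this node and all nodes reached from it through steady children only. By~\eqref{eq:top}, they all have top part $F$. Put
\[
E=\{v\in\Fq^r:F(Z+v)=F(Z)\text{ in }\Fq[Z]\}.
\]
This set is closed under addition. It is closed under scalar multiplication because $F$ is homogeneous. Some variable $Z_i$ occurs in $F$, say with degree $b\ge1$. Replacing $Z_i$ by $Z_i+1$ creates a nonzero homogeneous part of degree $h-b$. So $E$ is a proper subspace.

Suppose that a node of $\mathcal S$ at level $e$ has two steady children, given by $z\ne z'$. By~\eqref{eq:top}, its reduced polynomial equals both $F(Z-zv_e)$ and $F(Z-z'v_e)$. Hence $v_e\in E$. By $(*)$, the subtree $\mathcal S$ branches on at most $r-1$ levels, and so $|\mathcal S|\le(k+1)q^{r-1}$.

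Let $N(h)$ be the maximum of $1$ and the sizes of the subtrees rooted at nodes of degree at most $h$. Then $N(0)=1$. Each node has at most $q$ children, and children that are not steady have smaller degree. Therefore
\[
N(h)\le(k+1)q^{r-1}\big(1+qN(h-1)\big).
\]
This gives $N(H)\le(2(k+1)q^r)^H=q^{O(rH)}$. Each node is processed in time polynomial in $q$, $2^{r+H}$, and $\deg_XQ$.
\end{IEEEproof}

\subsection{The Decoder}
Given $\eps$, set
\begin{equation}\label{eq:par}
\theta=\frac{\eps}{10},\quad K=\Big\lceil\frac1{\theta\eps}\Big\rceil,\quad s=\Big\lfloor\log_2\frac{n^2}{\eps}\Big\rfloor+1,
\end{equation}
and define $\eta$ by $(2\eta^\theta)^\theta=2^{-(K+2)}$. Let $V$ and $m$ be given by Lemma~\ref{lem:hd}. Note that $m$ depends only on $\eps$.

\begin{algorithm}[htb]
\caption{$\mathtt{Window}$-$\mathtt{Decode}$}\label{alg:main}
\DontPrintSemicolon
\KwIn{a word $\bfy$ with $|\bfy|\le n/\eps$}
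List the patterns $\cP$ of Lemma~\ref{lem:win}.\;
Find $Q$ as in Proposition~\ref{prop:int}, with $\Delta=ms$.\;
Find all solutions of~\eqref{eq:dd} by Proposition~\ref{prop:solve}.\;
\Return their codewords that have $\LCS(\bfc,\bfy)\ge k+\eps n$
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We may assume that $s\le\theta n$ and $sm\le n$. Otherwise $n=O_\eps(1)$, and we try all codewords. In particular, $\theta n\ge1$. By Lemma~\ref{lem:win} and the choice of $\eta$,
\[
\sum_{\pi\in\cP}(2\eta^\theta)^{|\pi|}\le\frac{n^2}{\eps}\,2^{(K+1)s}\,2^{-(K+2)s}<1 .
\]
So~\eqref{eq:kraft} holds with $\Delta=ms$.

Let $\bfc$ be the codeword of $f$, and suppose that $A=\LCS(\bfc,\bfy)\ge k+10\theta n$. Put $f_a(X)=f(X+a)$. Since $\alpha_i=i$, the tuple $(f_0,\dots,f_{s-1})$ matches every pattern that $\bfc$ matches. Its score is therefore at least $s(A-3\theta n)$. Using $A,k\le n$, we get
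\[
(1-\theta)(A-3\theta n)\ge k+6\theta n\ge1+(1+5\theta)k .
\]
Multiplying by $ms$ gives~\eqref{eq:score}. Hence $f$ solves~\eqref{eq:dd}, and Algorithm~\ref{alg:main} returns $\bfc$.

The first two steps take time $2^{O_\eps(s)}\poly(q)=q^{O_\eps(1)}$. Proposition~\ref{prop:solve} applies with $r=sm$ and $H=2sm$, because the characteristic is at least $n$. It takes time $q^{O(s^2m^2)}=q^{O_\eps(\log^2n)}$.
\end{IEEEproof}

\begin{remark}
The theorem extends to all integer evaluation points $1\le\alpha_1<\dots<\alpha_n\le Cn$, for a fixed integer $C$ and characteristic at least $Cn$. Indeed, each codeword is a subsequence of the corresponding naturally ordered codeword of length $Cn$, and we apply the theorem with $\eps/C$.
\end{remark}

For $k\ge2$, a naturally ordered code cannot uniquely correct even one deletion, since the codewords of $X$ and $X+1$ are at edit distance $2$. Adding further evaluation points makes unique decoding possible.

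\begin{cor}\label{cor:unique}
For every $\eps\in(0,1)$ there is a constant $C$ with the following property. Let $n$ be large, let $q\ge Cn$ be prime, and let $2t+3k\le(1-\eps)n$. Then some $[n,k]$ RS code over $\Fq$ is uniquely decodable from $t$ insdels in time $q^{O_\eps(\log^2n)}$.
\end{cor}
\begin{IEEEproof}
Let $n_2=t+k+\lceil\eps n/3\rceil$ and $n_1=n-n_2\ge t+2k+\eps n/2$. Take the evaluation vector of Theorem~\ref{thm:cglz} for $\eps/3$. Keep $n_1$ of its entries that lie outside $\{1,\dots,n_2\}$, in their order, and append $1,\dots,n_2$.

Consider an alignment of two distinct codewords of the new code. At most $2k+\eps n/3$ pairs have both coordinates in $[n_1]$. In the first remaining pair, some coordinate exceeds $n_1$. The same coordinate exceeds $n_1$ in all later pairs, so at most $n_2$ pairs remain. The total is less than $n-t$. Hence distinct codewords are at edit distance more than $2t$.

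Now let $\ded(\bfc,\bfy)\le t$. The last $n_2$ symbols of $\bfc$ share with $\bfy$ a subsequence of length $n_2-t\ge k+\eps n/3$. Also $|\bfy|\le2n\le6n_2/\eps$. So Theorem~\ref{thm:main}, with length $n_2$ and parameter $\eps/6$, lists the message. We return the only candidate whose full codeword is within distance $t$ of $\bfy$.
\end{IEEEproof}

\subsection{Other Evaluation Points}
For an arbitrary order, we use the same tools with $s=1$ and apply Theorem~\ref{thm:red}.

\begin{thm}\label{thm:any}
Let $\eps\in(0,1)$, let $\Fq$ have characteristic at least $n$, and let $\balpha$ be any evaluation vector. Given $\bfy$ with $|\bfy|\le n/\eps$, all $\bfc\in\RS_{n,k}(\balpha)$ with $\LCS(\bfc,\bfy)\ge k+\eps n$ can be found in time $2^{O_\eps(n^{1-\eps^2/400})}q^{O_\eps(\sqrt n)}$.
\end{thm}
\begin{IEEEproof}
We may assume that $n$ is large. Let $\theta=\eps/10$ and $\ell=\lceil n^{\theta^2/4}\rceil$, and define $\eta$ by $2\eta^\theta=\theta/(2\ell)$. Lemma~\ref{lem:hd} gives $m=O_\eps(\ell^{1/\theta^2})=O_\eps(n^{1/4})$.

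View lists $S_1,\dots,S_n$ of size at most $\ell$ as at most $n\ell$ patterns of size one, with $s=1$. Then~\eqref{eq:kraft} holds with $\Delta=\lfloor\theta mn\rfloor$. Also,~\eqref{eq:score} holds whenever $f(\alpha_i)\in S_i$ for at least $k+7\theta n$ indices. By Proposition~\ref{prop:solve}, list recovery from this agreement takes time $q^{O(m^2)}=q^{O_\eps(\sqrt n)}$.

Apply Theorem~\ref{thm:red} with $t=n+|\bfy|$ and slack $\theta$. It makes $2^{O_\eps(n/\ell)}$ calls.
\end{IEEEproof}

In particular, the codes of Theorem~\ref{thm:cglz} over prime fields of size $O(n)$ are uniquely decodable from fewer than $(1-\eps)n-2k$ insdels in subexponential time. At low rate, derivatives are not needed, and so every characteristic is allowed.

\begin{thm}\label{thm:cyclic}
For every $\eps\in(0,1)$ there is an $R>0$ with the following property. Let $\xi$ be a primitive element of any field $\Fq$, let $n<q$ and $k\le Rn$, and let $\alpha_i=\xi^i$. Given $\bfy$ with $|\bfy|\le n/\eps$, all $\bfc\in\RS_{n,k}(\balpha)$ with $\LCS(\bfc,\bfy)\ge\eps n$ can be found in time $q^{O_\eps(\log n)}$.
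\end{thm}
\begin{IEEEproof}
Assume that $n$ is large, and take $\theta,K,s,\eta,\cP$ as in Algorithm~\ref{alg:main}. Let $b=\lceil1/\eta\rceil$ and $R=\theta/b$. The basis $1,Y_0,\dots,Y_0^{b-1}$ defines a $(1,b,\eta)$-space, and~\eqref{eq:kraft} holds with $\Delta=s$.

If the codeword of $f$ has $A=\LCS(\bfc,\bfy)\ge10\theta n$, then the tuple $f_a=f(\xi^aX)$ has score at least $s(A-3\theta n)$. Since $(1-\theta)(A-3\theta n)\ge6\theta n\ge1+bk$, Proposition~\ref{prop:int} gives
\[
Q\big(X,f(X),f(\xi X),\dots,f(\xi^{s-1}X)\big)=0 .
\]
We solve this as in~\cite{GR}. The polynomial $X^{q-1}-\xi$ is irreducible, and modulo it $f(\xi^aX)\equiv f^{q^a}$. Since $\deg_XQ<s<q$ and $b\le q$, the polynomial $Q(X,Y,Y^q,\dots,Y^{q^{s-1}})$ is nonzero over the quotient field, and it has degree less than $q^s$ in $Y$. Its roots are found in time $q^{O(s)}$ by Berlekamp's algorithm. Finally, $f$ is determined by its residue because $k\le q-1$.
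\end{IEEEproof}

\section{Probabilistic Channels}
As in~\cite{BCWY}, we consider the Davey--MacKay channel~\cite{DM} without substitutions. It repeats independent steps until the input is exhausted. A step outputs a random symbol with probability $P_{\mathrm i}$, deletes the next input symbol with probability $P_{\mathrm d}$, and transmits that symbol with probability $P_{\mathrm t}=1-P_{\mathrm i}-P_{\mathrm d}>0$. We do not bound the length of insertion bursts. The case $P_{\mathrm i}=0$ is the deletion channel.

\begin{thm}\label{thm:dm}
Fix $P_{\mathrm i}$, $P_{\mathrm d}$, and $\eps>0$, and let $\kappa=P_{\mathrm t}/(1-P_{\mathrm i})$. A naturally ordered RS code with $k\le(\kappa-\eps)n$ has a list decoder with running time $q^{O(\log^2n)}$ such that, for every transmitted codeword, the output list contains that codeword with probability $1-\exp(-\Omega(n))$.
\end{thm}
\begin{IEEEproof}
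Each input symbol is transmitted independently with probability $\kappa$. Each step consumes an input symbol with probability $1-P_{\mathrm i}$. By Hoeffding's inequality, with probability $1-\exp(-\Omega(n))$, at least $(\kappa-\eps/2)n\ge k+\eps n/2$ symbols are transmitted and the channel stops within $3n/(1-P_{\mathrm i})$ steps. The number of steps bounds $|\bfy|$. Apply Theorem~\ref{thm:main} with parameter $\min\{\eps/2,(1-P_{\mathrm i})/3\}$, and return the empty list on longer words.
\end{IEEEproof}

\begin{remark}
The threshold $\kappa$ is optimal for all codes. Reveal the channel's steps to the decoder. With high probability at most $(\kappa+\eps/2)n$ symbols are transmitted. For such steps, lists of size $L$ cover at most $Lq^{(\kappa+\eps/2)n}$ codewords. At rate $\kappa+\eps$ and with $L=q^{o(n)}$, this is a vanishing fraction of the code.
\end{remark}

\end{document}
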